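\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}}{\hfill$\square$\par\medskip}

\title{Sharp Posterior Risk Bounds for Bayesian Relevance Vector Machines\\ with Arbitrary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FG} proved posterior contraction for relevance vector machines with global-local priors, assuming a well-conditioned kernel matrix and a true coefficient vector that is sparse and bounded. We bound the posterior risk of the same model, with unknown error variance, for every kernel matrix and every regression function. Under two moment conditions on the local scales, the risk is at least a multiple of the effective dimension of the kernel matrix. It is at most a multiple of that dimension plus an approximation term, with no logarithmic loss, whenever this sum lies between one and a fixed fraction of the sample size. We also show that a finite moment of some order above two is necessary for such an upper bound. In the setting of Fang and Ghosh, the condition $\tau_n^2\preceq q_nn^{-3/2}$ on the global parameter improves to $\tau_n^2\preceq q_n/n$, which is necessary and sufficient. A single hyperprior then gives minimax rates adaptively for both sparse and smooth regression functions.
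\end{abstract}

\section{Introduction}

Kernel expansions are a standard tool for nonlinear regression, and they remain usable when there are many more covariates than observations. The relevance vector machine (RVM) of \citet{Tipping} places one kernel function at each of the $n$ design points and gives each coefficient its own prior variance. \citet{CGM} developed a hierarchical Bayesian version. The result is a linear model whose design matrix is the kernel matrix. Nearby design points produce almost identical columns, so this matrix is often close to singular, and the true regression function is seldom an exact sparse combination of its columns.

\citet{FG} studied the RVM under global-local priors. They assumed that the eigenvalues of the kernel matrix are bounded away from zero and infinity, and that the true coefficient vector has $q_n=o(n)$ nonzero entries, all bounded. Their main result bounds the squared error of the posterior mean, and the posterior variance, by a multiple of $q_n$. It requires a fourth moment for the local scales and a global parameter with $\tau_n^2\preceq q_nn^{-3/2}$. They asked what happens when the coefficients are unbounded and when the kernel expansion is only approximate. Our comparisons refer to the arXiv version of their paper.

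Sharp results for global-local priors mostly concern normal means \citep{PKV,GC}. Recent refinements treat orthogonal designs with unknown variance \citep{Wakayama} and nearly orthogonal designs \citep{Han}. For correlated designs, \citet{SL} obtain nearly optimal rates under eigenvalue conditions. \citet{GVZ} need no such conditions, but they use a model selection prior built from the design. For Gaussian priors there is the general theory of \citet{VZ}, which \citet{ADH} extended to $p$-exponential priors. Both rest on concentration inequalities that fail for polynomial tails. Outside sequence models, heavy-tailed priors are therefore often analysed after tempering the likelihood or augmenting the prior; see \citet{DT}, \citet{AC} and \citet{CE}. The resulting bounds are governed by the prior mass near the truth.

This paper has two parts. In the first we keep the model of \citet{FG} and its ordinary posterior, and drop their assumptions on the kernel matrix and on the truth. We prove upper and lower bounds on the posterior risk in terms of the effective dimension of the kernel matrix. The bounds match whenever this dimension dominates the approximation term, and the upper bound can be of smaller order than the rate given by prior mass. We then identify the local priors for which an upper bound of this type is possible, and construct an adaptive hyperprior. The second part applies these results to particular kernels. It gives the exact range of global parameters in the result of Fang and Ghosh, and a bound that covers both of their questions.

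Section 2 sets up the model. Section 3 contains the results for arbitrary kernels. Section 4 treats bounded, polynomial and Mat\'ern kernels, and Section 5 discusses what remains open.

\section{Hierarchical Kernel Regression Model}

\subsection{Regression Model}

We observe $Y_i=f_0(x_i)+\epsilon_i$, $i=1,\dots,n$, where the $x_i\in\R^p$ are fixed and the $\epsilon_i$ are independent $N(0,\sigma_0^2)$. We identify a function with its vector of values at the design points, so that $Y=f_0+\epsilon$ with $f_0\in\R^n$ arbitrary. Let $K(\cdot,\cdot)$ be a positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\HH_K$, and let $K_n=(K(x_i,x_j))_{i,j}$. In Section 3, $K_n$ may be any positive semidefinite $n\times n$ matrix.

\subsection{Priors for the Relevance Vector Machine}

The working likelihood is $Y\mid\beta,\sigma^2\sim N(K_n\beta,\sigma^2I)$. Fix $a,b>0$ and a distribution $\pi$ on $(0,\infty)$. The first prior is that of \citet{FG}.

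\medskip\noindent\textbf{Model 1:} The global parameter $\tau=\tau_n>0$ is fixed, and
\begin{itemize}
\item[(i)] $\beta\mid\sigma^2,\Lambda\sim N(0,\sigma^2\tau^2\Lambda^2)$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$;
\item[(ii)] $\sigma^2\sim IG(a/2,b/2)$;
\item[(iii)] $\lambda_1,\dots,\lambda_n$ are i.i.d.\ from $\pi$, independently of $\sigma^2$.
\end{itemize}

\noindent\textbf{Model 2:} Here $K_n\ne0$, and Model 1 holds given $\tau$, where $\tau$ is independent of $(\sigma,\Lambda)$ and
\[
\Pr(\tau>t)=1/\det(I+t^2K_n^2),\qquad t\ge0 .
\]

In both models we write
\[
G=\tau K_n,\qquad \xi=\beta/(\sigma\tau),\qquad w=G\xi,\qquad f=K_n\beta=\sigma w,\qquad z=(Y-f)/\sigma ,
\]
and $g_1,\dots,g_n$ for the columns of $G$. Under the Bayesian model, $\sigma$, $z$ and $(\tau,\Lambda,\xi)$ are independent, with $z\sim N(0,I)$ and $\xi\mid\tau,\Lambda\sim N(0,\Lambda^2)$. Put
\[
\Sigma=G\Lambda^2G,\qquad \Omega=(I+\Sigma)^{-1},\qquad W=b+Y^T\Omega Y .
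\]
Then $Y\mid\sigma,\tau,\Lambda\sim N(0,\sigma^2\Omega^{-1})$, and conjugacy gives
\begin{align}
f\mid\sigma,\tau,\Lambda,Y&\sim N\big((I-\Omega)Y,\ \sigma^2(I-\Omega)\big),\label{postf}\\
\sigma^2\mid\tau,\Lambda,Y&\sim W/\chi^2_{n+a},\label{posts}\\
\Pi(d\tau,d\Lambda\mid Y)&\propto(\det\Omega)^{1/2}\,W^{-(n+a)/2}\,\Pi(d\tau,d\Lambda).\label{postl}
\end{align}

\subsection{Notations}

The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $u_n\preceq v_n$ for $u_n=O(v_n)$. The symbols $E$ and $\Pr$ refer to the Bayesian model, and $E_0$ to the true distribution of $Y$. The posterior risk is
\[
R_n=E_0E\big[\|K_n\beta-f_0\|^2\mid Y\big]
=E_0\|E(K_n\beta\mid Y)-f_0\|^2+E_0\tr\operatorname{Var}(K_n\beta\mid Y).
\]
The two terms on the right are those bounded in the first two theorems of \citet{FG}. By Markov's inequality, $R_n\preceq r_n$ implies $E_0\Pi(\|K_n\beta-f_0\|^2\ge M_nr_n\mid Y)\to0$ whenever $M_n\to\infty$.

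Define
\[
d(\tau)=\tr\{\tau^2K_n^2(I+\tau^2K_n^2)^{-1}\},\qquad D(\tau)=\log\det(I+\tau^2K_n^2).
\]
The first is the effective dimension of ridge regression \citep{Zhang05}. We have $d(\tau)\le D(\tau)\le\tau^2\tr K_n^2$. The approximation term is
\[
A(\tau)=\inf_{\beta^*\in\R^n}\Big\{\frac{\|f_0-K_n\beta^*\|^2}{\sigma_0^2}+\sum_{j=1}^n\psi\Big(\frac{\beta^*_j}{\sigma_0\tau}\Big)\Big\},
\]
where, with $\lambda\sim\pi$,
\[
\psi(t)=\min\Big\{t^2,\ \inf_{u>0}\big[t^2/u^2-\log\Pr(\lambda\ge u)\big]\Big\}.
\]
The function $A$ is nonincreasing, and $A(\tau)\le\|f_0\|^2/\sigma_0^2$.

Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\pi$, $a$ and $b/\sigma_0^2$, and may change from line to line. Dividing $Y$ by $\sigma_0$ only replaces $b$ by $b/\sigma_0^2$, so we take $\sigma_0=1$ in all proofs.

\section{Hierarchical Bayesian Model with Arbitrary Kernel}

Our conditions involve only the local prior.

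\medskip\noindent\textbf{Regularity conditions:}\\
\textbf{(B1)} $E\lambda^{2+\delta}<\infty$ for some $\delta>0$.\\
\textbf{(B2)} $E\lambda^{-1-\delta}<\infty$ for some $\delta>0$.

\begin{remark}
Condition (B1) is the weakest moment condition considered by \citet{FG}. Both conditions hold if $\lambda^2$ is inverse gamma with shape above $1$, gamma with shape above $1/2$, or inverse Gaussian. They thus cover Student priors with more than two degrees of freedom and the Bayesian lasso. We always take a common $\delta\le1$.
\end{remark}

\begin{theorem}\label{main}
Consider Model 1 with any $K_n$, any $\tau>0$ and any $f_0\in\R^n$.
\begin{itemize}
\item[(i)] Under (B1) and (B2),
\begin{equation}\label{twosided}
c\,\sigma_0^2\,d(\tau)\ \le\ R_n\ \le\ C\sigma_0^2\,\{1+d(\tau)+A(\tau)\}.
\end{equation}
The lower bound always holds. The upper bound holds whenever the expression in braces is at most $cn$.
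\item[(ii)] Under (B1) alone, $R_n\le C\sigma_0^2\{1+D(\tau)+A(\tau)\}$ whenever the expression in braces is at most $cn$.
\item[(iii)] If $\tau\|K_n\|\le\varrho$, the lower bound in \eqref{twosided} holds for every $\pi$, with $c$ depending also on $\varrho$.
\end{itemize}
\end{theorem}

\begin{remark}
In part (i), $R_n$ has exact order $\sigma_0^2d(\tau)$ as soon as $1+A(\tau)\preceq d(\tau)=o(n)$. The restriction to $cn$ excludes only cases where the bound is no better in order than the risk $n\sigma_0^2$ of the estimator $Y$.
\end{remark}

We prove Theorem \ref{main} through four lemmas. For fixed $\tau$, abbreviate $d=d(\tau)$ and $D=D(\tau)$. Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $G$, let $r$ be the number exceeding one, and let the $n\times r$ matrix $U$ hold corresponding orthonormal eigenvectors. The matrix $V=(I-UU^T)G$ has $\|V\|\le1$. Denote its columns by $v_j$, and put $\ell_j=\|v_j\|^2\le1$ and $D_*=\sum_{i\le r}\log\mu_i$. Comparing eigenvalue by eigenvalue gives
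\begin{equation}\label{dims}
r+\sum_j\ell_j=\sum_i\min(\mu_i^2,1)\le2d,\qquad D/2-d\le D_*\le D/2 .
\end{equation}
For $S\subset\{1,\dots,n\}$, let $\mathcal V_S$ be the span of the columns of $U$ and of $\{g_j:j\in S\}$. Let $P_S$ be the orthogonal projection onto $\mathcal V_S+\operatorname{span}(f_0)$. Put $L_j=\log(e/\ell_j)$ and $L(S)=\sum_{j\in S}L_j$. For $y\in\R^n$ define
\[
\cC(y)=\min_S\{\dist(y,\mathcal V_S)^2+L(S)\},\qquad T(y)=\max_S\{\|P_Sy\|^2-4L(S)\},
\]
where $S$ runs over the subsets of $\{j:\ell_j>0\}$. Both functions are nonnegative.

The first lemma says that $\cC(w)$ has exponential moments, although $\|w\|$ may have only a few polynomial ones. Its proof uses Maurey's sampling argument \citep{Pisier}; see \citet{Livshyts} for a related use of random rounding with heavy tails.

\begin{lemma}\label{lem1}
Under (B1) there is $\gamma_0>0$, depending only on $\pi$, such that
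\[
Ee^{\gamma_0\cC(G\xi)}\le e^{C(1+d)} .
\]
Moreover, $Ee^{T(z)/4}\le e^{1+2d}$.
\end{lemma}

\begin{pf}{Lemma \ref{lem1}}
Indices with $\ell_j=0$ have $g_j\in\mathcal V_\emptyset$ and can be ignored. The rank of $P_S$ is at most $r+|S|+1$, so
\[
Ee^{T(z)/4}\le\sum_S2^{(r+|S|+1)/2}e^{-L(S)}=2^{(r+1)/2}\prod_j(1+\sqrt2\,\ell_j/e)\le e^{1+2d}.
\]

For the first claim, put $s_j=(\ell_jL_j)^{1/2}$, $B=\{j:s_j|\xi_j|>1\}$ and $\eta_j=\xi_j1\{j\notin B\}$. Fix $\xi$ and a vector $t$. Form a random set $S$ by including each $j$ independently with probability $\omega_j=\min\{1,|t_j|(\ell_j/L_j)^{1/2}\}$. Let $\tilde t_j=t_j/\omega_j$ for $j\in S$ and $\tilde t_j=0$ otherwise. Then $\tilde t$ has mean $t$, and $\dist(G\xi,\mathcal V_{S\cup B})\le\|V(\eta-\tilde t)\|$. Both $\ell_j\operatorname{Var}(\tilde t_j)$ and $\omega_jL_j$ are at most $s_j|t_j|$. Averaging over $S$ and minimizing over $t$ gives $\cC(G\xi)\le L(B)+\Phi$, where
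\[
\Phi=\min_t\Big\{\|V(\eta-t)\|^2+2\sum_js_j|t_j|\Big\}=\max_{u\in\mathcal U}\{2u^TV\eta-\|u\|^2\}.
\]
The second equality is lasso duality, with $\mathcal U=\{u:|u^Tv_j|\le s_j\text{ for all }j\}$.

We have $s_j^{2+\delta}=\ell_jL_j^{1+\delta/2}e^{\delta(1-L_j)/2}$. Hence, for $\gamma_0\le\delta/8$, Markov's inequality gives
\begin{equation}\label{big}
Ee^{2\gamma_0L(B)}\le\prod_j\big(1+e^{2\gamma_0L_j}s_j^{2+\delta}E|\xi_j|^{2+\delta}\big)\le\prod_j(1+C\ell_j)\le e^{2Cd}.
\end{equation}

For $\Phi$ we use Talagrand's inequality in the form of \citet[Theorem 1.1]{KR}. It states the following. Let $Z$ be the supremum of a countable family of sums $\sum_j\phi_j(\eta_j)$, where the $\eta_j$ are independent, each summand is centered and lies in $[-1,1]$, and each sum has variance at most $v$. Then
\[
\Pr(Z\ge EZ+y)\le\exp\{-y^2/(2v+4EZ+3y)\},\qquad y>0.
\]
Apply this to $Z_x=\sup\{u^TV\eta:u\in\mathcal U,\ \|u\|^2\le x\}$, which equals the supremum over a countable dense subset. The summands $u^Tv_j\eta_j$ are symmetric and bounded by one. With $m_2=E\lambda^2$, we may take $v=m_2x$ because $\|V\|\le1$. Also $EZ_x\le(xm_2\sum_j\ell_j)^{1/2}\le x/4$ when $x\ge32m_2d$.

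Suppose $Z_x\le x/2$, and let $u\in\mathcal U$. If $\|u\|^2\le x$, then $2u^TV\eta\le x$. If $\|u\|^2>x$, rescaling $u$ gives $2u^TV\eta\le\|u\|\sqrt x\le\|u\|^2$. Thus $\Phi\le x$. Taking $y=x/4$, we obtain
\[
\Pr(\Phi>x)\le\exp\{-x/(32m_2+28)\},\qquad x>32m_2d .
\]
So $Ee^{2\gamma_0\Phi}\le e^{C(1+d)}$ for small $\gamma_0$. The claim follows from this, \eqref{big} and the Cauchy--Schwarz inequality.
\end{pf}

In either model define
\[
F(f_0)=-\log E\big[(\det\Omega)^{1/2}e^{-f_0^T\Omega f_0/2}\big]=-\log Ee^{-\|w-f_0\|^2/2}.
\]
This is a smoothed prior mass exponent, analogous to the concentration function of \citet{VZ}. Clearly $F(f_0)\ge F(0)\ge0$. The exact coefficient $1/2$ in the next lemma matters, because that term will cancel later. The proof uses the determinantal averaging identity of \citet{DM}, whose short derivation we include.

\begin{lemma}\label{lem2}
In Model 1, if $E\lambda^2<\infty$, then $F(f_0)\le D/2+C\{d+A(\tau)\}$.
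\end{lemma}

\begin{pf}{Lemma \ref{lem2}}
For any distribution $\rho$ of $\Lambda$, Jensen's inequality gives
\begin{equation}\label{var}
F(f_0)\le\KL(\rho\,\|\,\pi^{\otimes n})+\tfrac12E_\rho\log\det(I+\Sigma)+\tfrac12E_\rho f_0^T\Omega f_0 .
\end{equation}
Fix $t\in\R^n$, a set $S$, and numbers $u_j>0$ with $\pi_j=\Pr(\lambda\ge u_j)>0$ for $j\in S$. Put $\pi_j=1$ for $j\notin S$. Let
\[
\zeta_j=\min(\lambda_j^2,1),\qquad\bar\zeta=E\zeta_1,\qquad H=\sum_{j\notin S}g_jg_j^T,\qquad\tilde\Sigma=\sum_{j\notin S}\zeta_jg_jg_j^T .
\]
Every minor of $I+\tilde\Sigma$ is affine in each $\zeta_j$, since $\zeta_j$ multiplies a matrix of rank at most one. By independence, the determinant and the adjugate of $I+\tilde\Sigma$ have as their means the determinant and the adjugate of $I+\bar\zeta H$.

Under $\rho$, let $(\lambda_j)_{j\notin S}$ have density $\det(I+\tilde\Sigma)/\det(I+\bar\zeta H)$ with respect to the prior. Independently, let each $\lambda_j$, $j\in S$, follow $\pi$ conditioned on $\lambda_j\ge u_j$. Then
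\begin{equation}\label{detavg}
E_\rho(I+\tilde\Sigma)^{-1}=(I+\bar\zeta H)^{-1}.
\end{equation}
We bound the three terms of \eqref{var} in turn, using
\begin{equation}\label{elem}
\log\frac{1+\alpha'x}{1+\alpha x}\le\frac{\alpha'}{\alpha}\cdot\frac{x}{1+x},\qquad x\ge0,\quad 0<\alpha\le1\le\alpha' .
\end{equation}

First, $\tilde\Sigma\le H\le G^2$, so \eqref{elem} gives $\KL(\rho\,\|\,\pi^{\otimes n})\le d/\bar\zeta+\sum_j\log(1/\pi_j)$.

Second, for $j\notin S$ the marginal density of $\lambda_j$ under $\rho$, relative to $\pi$, is affine in $\zeta_j$ with nonnegative coefficients and mean one. It is therefore at most $1/\bar\zeta$. Hence $E_\rho\lambda_j^2\le\alpha'/\pi_j$ for all $j$, where $\alpha'=E\lambda^2/\bar\zeta\ge1$. The determinant of $I+\sum_jy_jg_jg_j^T$, $y_j\ge0$, is affine in each $y_j$ with nonnegative coefficients. Concavity of $\log\det$ and \eqref{elem} now give
\[
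E_\rho\log\det(I+\Sigma)\le\log\det(I+\alpha'G^2)+\sum_j\log(1/\pi_j)\le D+\alpha'd+\sum_j\log(1/\pi_j).
\]

Third, $f_0^T\Omega f_0=\min_{t'}\{\|f_0-Gt'\|^2+\sum_j(t'_j/\lambda_j)^2\}$. With $f_1=f_0-\sum_{j\in S}t_jg_j$, this is at most $f_1^T(I+\tilde\Sigma)^{-1}f_1+\sum_{j\in S}t_j^2/u_j^2$ under $\rho$. By \eqref{detavg} and the same variational formula,
\[
E_\rho f_0^T\Omega f_0\le\|f_0-Gt\|^2+\sum_{j\notin S}t_j^2/\bar\zeta+\sum_{j\in S}t_j^2/u_j^2 .
\]
Insert the three bounds in \eqref{var}, and take the infimum over $S$, the $u_j$ and $t=\beta^*/\tau$.
\end{pf}

Let $\QQ$ be the joint law of the parameters and $Y$ under the Bayesian model. Let $\PP$ be their joint law when $Y$ has its true distribution and the parameters are drawn from the posterior. We use the same symbols for expectations, and put $\epsilon=Y-f_0$ under both laws. Thus $R_n=\PP\|f-f_0\|^2$. The next lemma passes from $\QQ$ to $\PP$ by the Donsker--Varadhan inequality, a device used for posterior distributions by \citet{Zhang06}.

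\begin{lemma}\label{lem3}
Consider either model, with $n\ge8$ and $F(f_0)-F(0)\le n$. Let $\cC\ge0$ be a function of $(\tau,\xi)$, let $T\ge0$ be a function on $\R^n$, and let $J$ be a function of the parameters and $Y$. Suppose that the following hold for some $\gamma\in(0,1/8]$, $N\ge1$ and $D_0\ge0$.
\begin{itemize}
\item[(a)] For each $(\tau,\xi)$ there is an orthogonal projection $P$ with $Pf_0=f_0$, $\|w-Pw\|^2\le\cC$, and $\|Py\|^2\le T(y)+16\,\cC$ for all $y$.
\item[(b)] $\QQ e^{T(z)/4}\le e^N$.
\item[(c)] $\QQ[e^{\gamma\cC+J}\mid\sigma,z]\le e^{N-D_0}$ and $\PP J\ge-N$.
\end{itemize}
Then $R_n\le C\{N+(F(f_0)-D_0)_+\}$, where $C$ depends also on $\gamma$.
\end{lemma}

\begin{pf}{Lemma \ref{lem3}}
\emph{Step 1: large values of $\sigma$.} Put $m=n+a$ and $W_0=b+2\|\epsilon\|^2+2m$. Then
\[
W\le b+2\|\epsilon\|^2+2f_0^T\Omega f_0\le W_0\exp(f_0^T\Omega f_0/m).
\]
By \eqref{postl},
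\[
E[W^{m/2}\mid Y]=\frac{\int(\det\Omega)^{1/2}\,\Pi(d\tau,d\Lambda)}{\int(\det\Omega)^{1/2}W^{-m/2}\,\Pi(d\tau,d\Lambda)}\le W_0^{m/2}e^{F(f_0)-F(0)}\le(e^2W_0)^{m/2}.
\]
Let $k=\lfloor n/4\rfloor\ge2$. Jensen's inequality gives $\PP W^k\le E_0(e^2W_0)^k\le(Cn)^k$. Since $E(\chi^2_m)^{-k}\le(2/n)^k$, \eqref{posts} gives $\PP\sigma^{2k}\le C_1^k$ for a constant $C_1$. Hence $\PP(\sigma^2>eC_1)\le e^{-k}$. By \eqref{postf} and $\|\Omega Y\|^2\le W$,
\[
\PP\|f-f_0\|^4\le C\big(E_0\|\epsilon\|^4+\PP W^2+n^2\PP\sigma^4\big)\le Cn^2 .
\]
Thus $R_n<\infty$, and
\begin{equation}\label{larges}
\PP\big[\|f-f_0\|^21\{\sigma^2>eC_1\}\big]\le Cne^{-k/2}\le C .
\end{equation}

\emph{Step 2: the remaining values of $\sigma$.} With $P$ from (a), we have $P(f-f_0)=P\epsilon-\sigma Pz$ and $(I-P)(f-f_0)=\sigma(I-P)w$. Therefore
\[
\|f-f_0\|^2\le C(1+\sigma^2)\{\cC+T(z)+T(\epsilon)\}.
\]
Condition (b) gives $E_0T(\epsilon)\le4N$. Together with \eqref{larges},
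\begin{equation}\label{geom}
R_n\le C\big\{N+\PP[\cC+T(z)]\big\}.
\end{equation}

\emph{Step 3: the divergence between $\PP$ and $\QQ$.} The two laws have the same conditional distribution given $Y$, so $\KL(\PP\|\QQ)$ is the divergence between their $Y$-marginals. Let $\Delta$ be the divergence of $N(f_0,I)$ from $N(0,\sigma^2\Omega^{-1})$. For any law $\rho$ of $(\sigma,\tau,\Lambda)$, Jensen's inequality gives $\KL(\PP\|\QQ)\le E_\rho\Delta+\KL(\rho\|\Pi)$. Optimizing over $\rho$ yields $\KL(\PP\|\QQ)\le-\log Ee^{-\Delta}$. If $1\le\sigma^2\le1+n^{-1/2}$, then $\tr\Omega\le n$ implies
\[
2\Delta\le n(\log\sigma^2+\sigma^{-2}-1)-\log\det\Omega+f_0^T\Omega f_0\le1-\log\det\Omega+f_0^T\Omega f_0 .
\]
This range of $\sigma^2$ has prior probability at least $cn^{-1/2}$. Hence
\begin{equation}\label{kl}
\KL(\PP\|\QQ)\le F(f_0)+\tfrac12\log n+C .
\end{equation}

\emph{Step 4: change of measure.} Let
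\[
X=\gamma\cC+\gamma T(z)+J-\big|\sigma\|z\|-\sqrt n\big| .
\]
The last term will cancel the $\frac12\log n$ in \eqref{kl}. The prior density of $\sigma$ is bounded, so $\QQ[e^{-|\sigma\|z\|-\sqrt n|}\mid z]\le C/\|z\|$. We use (c), then integrate over $\sigma$, and finally apply the Cauchy--Schwarz inequality with (b) and $\QQ\|z\|^{-2}=1/(n-2)$. This gives
\[
\QQ e^X\le Ce^{N-D_0}\,\QQ\big[e^{\gamma T(z)}/\|z\|\big]\le Cn^{-1/2}e^{2N-D_0}.
\]
Since $\sigma\|z\|=\|\epsilon-(f-f_0)\|$, we also have $\PP|\sigma\|z\|-\sqrt n|\le\sqrt{R_n}+\sqrt2$. The Donsker--Varadhan inequality $\PP X\le\KL(\PP\|\QQ)+\log\QQ e^X$, with \eqref{kl} and (c), now yields
\[
\gamma\,\PP[\cC+T(z)]\le F(f_0)-D_0+CN+\sqrt{R_n}.
\]
Substitute this in \eqref{geom}. Since $R_n<\infty$, the term $C\sqrt{R_n}\le R_n/2+C^2/2$ can be absorbed on the left.
\end{pf}

The choice $J=0$ bounds the risk in terms of $F(f_0)$. The last lemma supplies a choice of $J$ that removes the contribution of the large eigenvalues.

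\begin{lemma}\label{lem4}
Consider Model 1 under (B1) and (B2), with $n\ge16$ and $r+1\le n/4$. Put
\[
J=r\log\sigma-\frac12\|U^T\epsilon\|^2+\frac rn\sum_{j=1}^n\log(1+\lambda_j^2).
\]
There is $\gamma\in(0,1/8]$, depending only on $\pi$, such that
\[
F(0)\ge D_*-Cr,\qquad \QQ[e^{\gamma\cC(w)+J}\mid\sigma,z]\le e^{C(1+d)-D_*},\qquad \PP J\ge-Cr .
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem4}}
If $r=0$, the claims follow from Lemma \ref{lem1}. Let $r\ge1$ and $\Gamma=U^T\Lambda^2U$. For $|S|=r$, let $U_S$ be the submatrix of $U$ with rows in $S$. The numbers $(\det U_S)^2$ sum to one. As in \citet{Ball}, the Cauchy--Binet formula and the inequality of arithmetic and geometric means give
\begin{equation}\label{ball}
\det\Gamma=\sum_{|S|=r}(\det U_S)^2\prod_{j\in S}\lambda_j^2\ \ge\ \prod_j\lambda_j^{2h_j},
\end{equation}
where $h_j=\sum_{S\ni j}(\det U_S)^2\in[0,1]$ and $\sum_jh_j=r$.

\emph{First claim.} By interlacing, $\det(I+\Sigma)\ge\det(I+U^T\Sigma U)\ge e^{2D_*}\det\Gamma$. So \eqref{ball} and Jensen's inequality give $e^{-F(0)}\le e^{-D_*}(E\lambda^{-1})^r$.

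\emph{Second claim.} Write $E_\Lambda$ for prior expectation given $\Lambda$. Given $\Lambda$, we can write $\xi=\xi^\perp+\Lambda^2U\Gamma^{-1}u'$, where $u'=U^T\xi\sim N(0,\Gamma)$ is independent of $\xi^\perp$. For $u\in\R^r$ put
\[
\phi(u)=\cC(G\xi^\perp+G\Lambda^2U\Gamma^{-1}u),
\]
so that $\phi(u')=\cC(w)$. Taking the union of two minimizing sets shows that $\cC((y+y')/2)\le\cC(y)+\cC(y')$. Hence $\phi(u)\le\phi(u+u')+\phi(u-u')$, and for fixed $u$ the two terms on the right have the same law. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{shift}
E_\Lambda e^{\gamma\phi(u)}\le E_\Lambda e^{2\gamma\phi(u+u')}\le e^{u^T\Gamma^{-1}u/2}\big(E_\Lambda e^{4\gamma\cC(w)}\big)^{1/2}.
\end{equation}
The second uses that the likelihood ratio of $N(u,\Gamma)$ to $N(0,\Gamma)$ has second moment $\exp(u^T\Gamma^{-1}u)$.

Now condition on $u'=u$ and integrate over $u$. The exponential factor in \eqref{shift} cancels the one in the $N(0,\Gamma)$ density. Moreover
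\[
U^T\epsilon=\sigma\diag(\mu_1,\dots,\mu_r)u+U^T(\sigma z-f_0),
\]
so $\int\sigma^re^{-\|U^T\epsilon\|^2/2}du=(2\pi)^{r/2}e^{-D_*}$. With \eqref{ball}, we obtain
\[
\QQ[e^{\gamma\cC(w)+J}\mid\sigma,z]\le e^{-D_*}\,E\Big[\big(E_\Lambda e^{4\gamma\cC(w)}\big)^{1/2}\prod_j\lambda_j^{-h_j}(1+\lambda_j^2)^{r/n}\Big].
\]
Apply H\"older's inequality with exponents $k=(1+\delta)/\delta\ge2$ and $1+\delta$. The first factor contributes at most $(Ee^{2k\gamma\cC(w)})^{1/k}$. By Lemma \ref{lem1}, this is at most $e^{C(1+d)}$ if $\gamma\le\gamma_0/(2k)$. For the product, note that a decreasing and an increasing function of $\lambda$ are negatively correlated. With Jensen's inequality, this gives
\[
E\big[\lambda^{-(1+\delta)h_j}(1+\lambda^2)^{(1+\delta)r/n}\big]\le(E\lambda^{-1-\delta})^{h_j}(1+E\lambda^2)^{(1+\delta)r/n}.
\]
The product of these bounds over $j$ is at most $C^r$, and $r\le2d$.

\emph{Third claim.} Let $S$ index the $\lfloor n/2\rfloor$ largest $\lambda_j$, and let $\bar\lambda=\max_{j\notin S}\lambda_j$. Then $\log(1+\bar\lambda^2)\le(2/n)\sum_j\log(1+\lambda_j^2)$. The vector $y=(I-P_S)Y=(I-P_S)\epsilon$ is orthogonal to $\mathcal V_S$. Hence
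\[
y^T\Omega^{-1}y\le\|y\|^2+\bar\lambda^2\|Gy\|^2\le(1+\bar\lambda^2)\|y\|^2 .
\]
Since $\|y\|^4=(y^TY)^2\le(y^T\Omega^{-1}y)(Y^T\Omega Y)$, it follows that $W\ge\|y\|^2/(1+\bar\lambda^2)$. By \eqref{posts} and Jensen's inequality,
\[
E[-\log\sigma\mid\Lambda,Y]\le\frac12\log\frac{n+a}{W}\le\frac12\log\max_{|S'|=\lfloor n/2\rfloor}\frac{n+a}{\|(I-P_{S'})\epsilon\|^2}+\frac1n\sum_j\log(1+\lambda_j^2).
\]
Under the true law, each denominator is chi-squared with at least $n/4$ degrees of freedom. Its negative moment of order $k'=\lfloor n/16\rfloor$ is therefore at most $(8/n)^{k'}$. There are at most $2^n$ sets $S'$, so the expected logarithm of the maximum is at most $(n/k')\log2+\log\{8(n+a)/n\}\le C$. Finally $E_0\|U^T\epsilon\|^2=r$, and so $\PP J\ge-Cr$.
\end{pf}

\begin{pf}{Theorem \ref{main}}
\emph{Upper bounds.} Apply Lemma \ref{lem3} with $\cC=\cC(w)$, the function $T$ of Lemma \ref{lem1}, and $N=C(1+d)$. Condition (a) holds with $P=P_S$, where $S$ attains $\cC(w)$. Condition (b) holds by Lemma \ref{lem1}.

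For part (ii), take $J=0$ and $D_0=0$. Condition (c) holds by Lemma \ref{lem1}. Lemma \ref{lem2} gives $F(f_0)\le C\{D+A(\tau)\}$. If the constant $c$ in the theorem is small, then $F(f_0)-F(0)\le n$ and $n\ge8$, and the bound follows.

For part (i), a small $c$ and \eqref{dims} ensure that $n\ge16$ and $r+1\le n/4$. Take $J$ from Lemma \ref{lem4} and $D_0=D_*$, so that (c) holds. By Lemma \ref{lem2}, \eqref{dims} and the first claim of Lemma \ref{lem4}, both $F(f_0)-D_*$ and $F(f_0)-F(0)$ are at most $C\{d+A(\tau)\}\le n$. The bound follows from Lemma \ref{lem3}.

\emph{Lower bounds.} In part (i) put $\varrho=\infty$. In both parts (i) and (iii),
\[
\pi_*(d\lambda)\propto(\varrho^{-2}+\lambda^2)^{-1/2}\pi(d\lambda)
\]
is a probability distribution. Given $\sigma$ and $Y$, the density of $\Lambda$ with respect to $\pi_*^{\otimes n}$ is proportional to
\[
(\det\Omega)^{1/2}\exp\{-Y^T\Omega Y/(2\sigma^2)\}\prod_j(\varrho^{-2}+\lambda_j^2)^{1/2}.
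\]
This density is nondecreasing in each $\lambda_j$. Indeed, $\Omega$ is nonincreasing in $\lambda_j$. Also, as a function of $\lambda_j$, $\det\Omega$ is proportional to $(1+a_j\lambda_j^2)^{-1}$ with $0\le a_j\le\|g_j\|^2\le\varrho^2$, and $(\varrho^{-2}+\lambda_j^2)/(1+a_j\lambda_j^2)$ is then nondecreasing.

Nondecreasing functions of independent variables are nonnegatively correlated \citep{Harris}. With $\zeta_j=\min(\lambda_j^2,1)$, we conclude that
\[
E[\zeta_j\mid\sigma,Y]\ge c_*:=\int\min(\lambda^2,1)\,\pi_*(d\lambda)>0 .
\]
The matrix $\Sigma'=\sum_j\zeta_jg_jg_j^T$ satisfies $\Sigma'\le\Sigma$ and $\Sigma'\le G^2$. Hence
\[
\tr(I-\Omega)\ge\tr\{\Sigma'(I+\Sigma')^{-1}\}\ge\sum_j\zeta_j\,g_j^T(I+G^2)^{-1}g_j .
\]
The coefficients of the $\zeta_j$ sum to $d$, so \eqref{postf} gives $R_n\ge\PP[\sigma^2\tr(I-\Omega)]\ge c_*d\,\PP\sigma^2$.

Given $(\beta,\Lambda,Y)$, the variance $\sigma^2$ is inverse gamma with shape $n+a/2$ and scale at least $\|Y-f\|^2/2$. Thus
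\[
\PP\sigma^2\ge\frac{\PP\|Y-f\|^2}{2n+a}\ge\frac{n/2-R_n}{2n+a}.
\]
If $R_n\le n/4$, this yields $R_n\ge cd$. Otherwise $R_n>n/4\ge d/4$.
\end{pf}

Our next result shows that (B1) cannot be weakened. It is forced even by a crude consequence of the upper bounds in Theorem \ref{main}.

\begin{theorem}\label{nec}
Fix $\pi$, $a$, $b$ and $\sigma_0$. Condition (B1) holds if and only if there are $c,C>0$ such that, in Model 1,
\[
R_n\le C\sigma_0^2\{1+\tau^2\tr K_n^2+\|f_0\|^2/\sigma_0^2\}
\]
for all $n$, $K_n$, $\tau$ and $f_0$ for which the expression in braces is at most $cn$.
\end{theorem}

\begin{pf}{Theorem \ref{nec}}
Theorem \ref{main}(ii) shows that (B1) is sufficient. Conversely, suppose that the bound holds.

\emph{Step 1: reduction to known variance.} Let $Z$ be an $m\times k$ matrix with $k\le m$. Consider the model $y\sim N(Z\beta,I)$, where $\beta_j\mid\lambda_j\sim N(0,\tau^2\lambda_j^2)$ and $\lambda_j\sim\pi$ independently. Let $R$ be its posterior risk when $y\sim N(f_0,I)$. We claim that
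\begin{equation}\label{known}
R\le C\{1+\tau^2\tr Z^TZ+\|f_0\|^2\}.
\end{equation}
Append zero columns to make $Z$ square. By the polar decomposition, an orthogonal transformation of the data makes $Z$ positive semidefinite. Neither operation changes either side of \eqref{known}. Now take $K_n=\diag(Z,0)$, extend $f_0$ by zeros, and let $n\to\infty$.

The last $n-m$ observations update the prior of $\sigma$ to a law $\pi_n$. Almost surely, $\pi_n$ converges weakly to the point mass at one and has bounded negative moments of every order. The posterior expected loss in Model 1 is $\int\phi_1(\sigma,y)\pi_n(d\sigma)/\int\phi_0(\sigma,y)\pi_n(d\sigma)$. Here $\phi_0$ and $\phi_1$ are the prior expectations, given $\sigma$, of the likelihood of $y$ and of the likelihood times the loss. As functions of $\sigma$, $\phi_0$ is positive, continuous and at most $\sigma^{-m}$, while $\phi_1$ is nonnegative and lower semicontinuous. Fatou's lemma gives $R\le\liminf_nR_n$, which proves \eqref{known}.

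\emph{Step 2: the second moment is finite.} Take $Z=I_k$, $f_0=0$ and $\tau^2=1/k$, and put $v=\lambda^2/k$. The posterior variance of $\beta_j$ is at least
\[
\frac{\int v(1+v)^{-3/2}e^{-y_j^2/(2+2v)}\pi(d\lambda)}{\int(1+v)^{-1/2}e^{-y_j^2/(2+2v)}\pi(d\lambda)}\ge e^{-y_j^2/2}E[v(1+v)^{-3/2}].
\]
Thus \eqref{known} bounds $E[\lambda^2(1+\lambda^2/k)^{-3/2}]$ uniformly in $k$. By monotone convergence, $m_2=E\lambda^2<\infty$.

\emph{Step 3: a higher moment is finite.} Suppose that (B1) fails. Then $\Pr(u\le\lambda\le2u)\ge u^{-2-o(1)}$ along some sequence $u\to\infty$, since otherwise summation over dyadic intervals would give (B1). Fix $\kappa\in(0,1)$, and along this sequence define $t$, $\tau$ and $k$ by
\[
u^2=e^{(1/2+\kappa/8)t^2},\qquad\tau=t/u,\qquad k=\lceil t^2e^{t^2/2}\rceil .
\]
Then $k\tau^2\le2t^4e^{-\kappa t^2/8}$ for large $t$. Let $Z$ have top row $\sqrt\kappa\,(1,\dots,1)$, followed by $I_k$, and let $f_0=(\sqrt\kappa\,t,0,\dots,0)^T$. The right side of \eqref{known} is $C\kappa t^2(1+o(1))$.

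Write the data as $(y_0,y_1,\dots,y_k)$, so that $y_0=\sqrt\kappa\,t+O_P(1)$. With $s=\sum_j\beta_j$, the likelihood is proportional to
\[
\mathcal L(\beta)=e^{\sqrt\kappa\,y_0s-\kappa s^2/2}\prod_{j=1}^ke^{y_j\beta_j-\beta_j^2/2}.
\]
Let $N_0$ be its prior integral, and $N_1$ its prior integral over $\{\|\beta\|^2\le t^2/32\}$. The indicator of this set is at most $\exp(\kappa t^2/8-4\kappa\|\beta\|^2)$. Integrating over $y_1,\dots,y_k$ and using symmetry of the prior, we get
\[
E_0[N_1\mid y_0]\le e^{\kappa t^2/8}\Big(\int\cosh(\sqrt\kappa\,y_0\beta_1)e^{-4\kappa\beta_1^2}\,\Pi(d\beta_1)\Big)^k
\le e^{\kappa t^2/8}\big(1+\kappa y_0^2e^{y_0^2/16}\tau^2m_2\big)^k .
\]
Here we used $\cosh x\le1+x^2e^{|x|}$ and $\sqrt\kappa|y_0\beta_1|-4\kappa\beta_1^2\le y_0^2/16$. The last factor tends to one in probability. Hence $\log N_1\le\kappa t^2/8+o_P(t^2)$.

With probability tending to one, $y_j\ge t$ for some $j\ge1$. The prior probability of $\beta_j\in[t,t+1]$ is at least $ct^{-1}\Pr(u\le\lambda\le2u)$. Restrict $\beta_j$ to this interval, and apply Jensen's inequality to the integral over the other coordinates. They have prior mean zero and total variance at most $k\tau^2m_2=o(1)$. Therefore
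\[
\log N_0\ge\frac{\kappa t^2}2+\frac{t^2}2-\Big(\frac12+\frac\kappa8\Big)t^2-o_P(t^2)=\frac{3\kappa t^2}8-o_P(t^2).
\]
So $N_1/N_0\to0$ in probability. Since $\|Z\beta-f_0\|^2\ge\|\beta\|^2$, we obtain $R\ge(1-o(1))t^2/32$. This contradicts \eqref{known} if $\kappa<1/(32C)$.
\end{pf}

We now let the data choose $\tau$. In Model 2 the variable $D(\tau)$ has a standard exponential distribution. Placing an exponential prior on a measure of complexity is in the spirit of \citet{Simpson}.

\begin{theorem}\label{adapt}
Consider Model 2 under (B1), with any $K_n\neq0$ and any $f_0$. Then
\[
R_n\le C\sigma_0^2\inf_{t>0}\{1+D(t)+A(t)\}
\]
whenever the infimum is at most $cn$.
\end{theorem}

\begin{pf}{Theorem \ref{adapt}}
Fix $t>0$. The event $D(t)\le D(\tau)\le D(t)+1$ has prior probability $(1-e^{-1})e^{-D(t)}$, and on it $A(\tau)\le A(t)$. Applying Lemma \ref{lem2} given $\tau$ shows that $F(f_0)\le C\{1+D(t)+A(t)\}$. It remains to verify the conditions of Lemma \ref{lem3} with $J=0$, $D_0=0$ and constant $N$.

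For integers $k\ge1$ define $t_k$ by $D(t_k)=k$, so that $d(t_k)\le k$. Let $\cC_k$ and $T_k$ be the functions in Lemma \ref{lem1} for $G=t_kK_n$. With $\hat k=\lceil D(\tau)\rceil$, put
\[
\cC=\hat k+\cC_{\hat k}(t_{\hat k}K_n\xi),\qquad T(y)=\sup_{k\ge1}\{T_k(y)-16k\}_+ .
\]
Since $\tau\le t_{\hat k}$, the vector $w$ is at least as close to any subspace as $t_{\hat k}K_n\xi$ is. Thus (a) holds for the projection belonging to the set that attains $\cC_{\hat k}(t_{\hat k}K_n\xi)$. Lemma \ref{lem1} gives $Ee^{T(z)/4}\le1+\sum_ke^{1-2k}\le2$, which is (b). Finally, $\Pr(\hat k=k)\le e^{1-k}$. For sufficiently small $\gamma\le\gamma_0$, Lemma \ref{lem1} and Jensen's inequality give
\[
Ee^{\gamma\cC}\le\sum_{k\ge1}\exp\{1-k+\gamma k+C(1+k)\gamma/\gamma_0\}\le C,
\]
which is (c).
\end{pf}

\section{Hierarchical Bayesian Model with Bounded, Polynomial and Mat\'ern Kernels}

In this section $\sigma_0$ is fixed and $n\to\infty$. We begin with the setting of \citet{FG}, in which $f_0=K_n\beta_0$ and the following conditions hold with constants independent of $n$.

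\medskip\noindent
\textbf{(A1)} $c_1I\le K_n\le c_2I$, where $c_1,c_2>0$.\\
\textbf{(A2)} $\max_j|\beta_{0j}|\le M$.\\
\textbf{(A3)} $\beta_0$ has $q_n\ge1$ nonzero entries, and $q_n=o(n)$.

\begin{corollary}\label{cor1}
Consider Model 1 under (A1)--(A3) and (B1). If $\tau_n^2\preceq q_n/n$, then $R_n\preceq q_n$. Conversely, if $\tau_n$ is bounded or (B2) holds, then $R_n\preceq q_n$ implies $\tau_n^2\preceq q_n/n$.
\end{corollary}

\begin{pf}{Corollary \ref{cor1}}
We have $D(\tau_n)\le nc_2^2\tau_n^2$ and $A(\tau_n)\le c_2^2M^2q_n$, so the first claim follows from Theorem \ref{main}(ii). For the converse, the lower bound in Theorem \ref{main} gives $nc_1^2\tau_n^2/(1+c_1^2\tau_n^2)\le d(\tau_n)\preceq q_n=o(n)$.
\end{pf}

\begin{remark}
The admissible size of $\tau_n^2$ is larger by a factor $\sqrt n$ than in the main theorem of \citet{FG}, and the first claim does not use the lower bound in (A1). Their proof replaces $E_0E[\max_j\lambda_j^4\mid Y]$ by the prior moment. That identity is valid when $Y$ follows the prior predictive distribution, but not in general under $E_0$. Corollary \ref{cor1} establishes their conclusion without this step.
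\end{remark}

When $\pi$ has a polynomial tail, the posterior can also recover large coefficients. The next result assumes neither (A1) nor (A2), and the kernel expansion need not be exact.

\begin{corollary}\label{cor2}
Consider Model 2 under (B1), and suppose that $\Pr(\lambda\ge u)\ge c_0u^{-\nu}$ for all $u\ge1$ and some $c_0,\nu>0$. For every $K_n\ne0$, every $f_0$, and every $\beta^*$ with at most $q\ge1$ nonzero entries,
\[
R_n\le C\Big\{\|f_0-K_n\beta^*\|^2+\sigma_0^2\,q\log\Big(e+\frac{\|\beta^*\|^2\tr K_n^2}{\sigma_0^2q^2}\Big)\Big\}
\]
whenever the expression in braces is at most $cn\sigma_0^2$.
\end{corollary}

\begin{pf}{Corollary \ref{cor2}}
Taking $u=|t|$ for $|t|\ge1$ shows that $\psi(t)\le C\log(1+t^2)$. Apply Theorem \ref{adapt} with $t^2=q/\tr K_n^2$. Then $D(t)\le q$, and by concavity $\sum_j\log\{1+(\beta_j^*/t)^2\}\le q\log\{1+\|\beta^*\|^2/(qt^2)\}$.
\end{pf}

\begin{remark}
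A logarithmic penalty of this form appears in \citet{DT} for tempered posterior means. Here it is obtained for the ordinary posterior with unknown variance.

Under (A1) and (A3), condition (A2) can thus be replaced by $\|\beta_0\|^2/q_n\preceq(n/q_n)^{B}$ for any fixed $B$. The rate is then $q_n\log(n/q_n)$, the minimax order for $q_n$-sparse vectors \citep{RWY}, and the prior does not depend on $q_n$.

For polynomial kernels, \citet{FG} obtain the rate $q_nt_2^2(n)$ under (A2) and (A3), where $K_n\le t_2(n)I$, $t_2^2(n)=o(n/q_n)$ and $K_n$ has a bounded condition number. For $t_2(n)\ge1$, Corollary \ref{cor2} and Theorem \ref{adapt} with $t\to0$ give $R_n\preceq q_n\min\{t_2^2(n),\log(n/q_n)\}$ in Model 2, whatever the condition number.
\end{remark}

Finally, we consider regression functions that need not have a sparse expansion.

\begin{corollary}\label{cor3}
Let $p$ and the function $f_0$ be fixed.
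\begin{itemize}
\item[(i)] Let $K(x,x')=(x^Tx'+1)^\theta$ for a positive integer $\theta$, and let $f_0$ be a polynomial of degree at most $\theta$. In Model 1 with $\tau$ independent of $n$, under (B1) and (B2), $R_n/n\preceq1/n$ uniformly over all designs.
\item[(ii)] Let $K$ be a Mat\'ern kernel whose RKHS is the Sobolev space $H^s(\R^p)$, $s>p/2$. Let $f_0$ be $\alpha$-H\"older on $[0,1]^p$, where $0<\alpha<s$. In Model 2 under (B1), $R_n/n\preceq n^{-2\alpha/(2\alpha+p)}$ uniformly over all designs in $[0,1]^p$.
\end{itemize}
\end{corollary}

\begin{pf}{Corollary \ref{cor3}}
Constants here may depend on the kernel and on $f_0$. The vector of values of $h\in\HH_K$ has the form $K_n^{1/2}u$ with $\|u\|\le\|h\|_{\HH_K}$. Since $\psi(t)\le t^2$ and $x/(1+t^2x^2)\le1/(2t)$,
\begin{equation}\label{rkhs}
A(t)\le f_0^T(I+t^2K_n^2)^{-1}f_0\le2\|f_0-h\|^2+\|h\|_{\HH_K}^2/t .
\end{equation}
In (i), $f_0\in\HH_K$ and $d(\tau)\le\operatorname{rank}K_n\le\binom{p+\theta}{\theta}$. The claim follows from \eqref{rkhs} and Theorem \ref{main}(i).

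For (ii) we use the power function bound of \citet{WS}: conditioning a Gaussian process with covariance $K$ on a suitable grid of at most $m$ points leaves a variance of at most $Cm^{1-2s/p}$ throughout $[0,1]^p$. Hence $K_n$ is the sum of a matrix of rank at most $m$ and a positive semidefinite matrix of trace at most $Cnm^{1-2s/p}$. By Weyl's inequality, its $2m$-th largest eigenvalue is at most $Cnm^{-2s/p}$. Also $\|K_n\|\le Cn$. Therefore
\[
D(t)\le\int_0^\infty\log\{1+C(nt)^2x^{-4s/p}\}\,dx\le C(nt)^{p/(2s)} .
\]
Extend $f_0$ to a compactly supported $\alpha$-H\"older function on $\R^p$. Its Littlewood--Paley block at frequency $2^j$ is $O(2^{-j\alpha})$ in both $L_\infty$ and $L_2$. Summing the blocks up to frequency $\omega\ge1$ gives a function $h$ with $\sup|f_0-h|\le C\omega^{-\alpha}$ and $\|h\|_{\HH_K}\le C\omega^{s-\alpha}$. With $t=\omega^{2s}/n$, \eqref{rkhs} gives $D(t)+A(t)\le C(\omega^p+n\omega^{-2\alpha})$. Take $\omega=n^{1/(2\alpha+p)}$ and apply Theorem \ref{adapt}.
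\end{pf}

\begin{remark}
The rate in (ii) is the minimax rate of \citet{Stone}. It is attained without a logarithmic factor and without knowledge of $\alpha$.

Part (i) shows that Theorem \ref{main}(i) can improve on the rate given by prior mass. The usual condition $\Pr(\|w-f_0\|^2\le x)\ge e^{-x}$ forces $x\ge2F(f_0)/3$. In (i), $K_n$ has bounded rank and $\tr K_n\ge n$. So Lemma \ref{lem4} gives $F(f_0)\ge\log n-O(1)$, whereas $R_n$ stays bounded.
\end{remark}

\section{Discussion}

When all local scales equal one, the RVM is a Gaussian process model, and a direct calculation bounds its risk in terms of the effective dimension. Theorem \ref{main} shows that the same bound holds for every local prior satisfying (B1) and (B2), however correlated the kernel columns are. Heavier tails can only reduce the approximation term, and polynomial tails reduce its penalty from quadratic to logarithmic. Theorem \ref{nec} marks the limit of this comparison: a finite variance is not enough. It also shows that the horseshoe cannot satisfy these inequalities, which does not prevent the horseshoe from achieving good rates under a different calibration of $\tau$.

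Several questions remain. The two sides of \eqref{twosided} need not match when $A(\tau)$ dominates $d(\tau)$. Theorem \ref{adapt} involves $D$ rather than $d$, and we do not know whether some hyperprior attains the smaller quantity for every kernel. Corollary \ref{cor2} still depends logarithmically on the size of the coefficients. Finally, our loss is measured at the design points and the kernel is fixed. Prediction at new points and priors on the kernel parameter would need further arguments.

\end{document}
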